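\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{booktabs}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\BP}{\mathcal B}
\newcommand{\Dd}{\mathcal D}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Fp}{\mathbb F_p}
\DeclareMathOperator{\tr}{tr}
\newtheorem{hypo}[theorem]{Hypothesis}

\title{Start in the Middle:\\ A Faster Algorithm and Conditional Lower Bounds for Initial-and-Final-State Opacity}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Faster Algorithm and Lower Bounds for Initial-and-Final-State Opacity}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Formal languages and automata theory}
\keywords{Opacity, finite automata, Boolean matrices, transformation monoids, fine-grained complexity}

\begin{document}
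\maketitle

\begin{abstract}
  Initial-and-final-state opacity (IFO) requires that an observer of a system can never be sure that the initial and the current state form a secret pair. The best known bound for verifying IFO of an $n$-state nondeterministic automaton is $O^*(2^{n^2})$, and Balun, Masopust, and Osi\v{c}ka asked whether it can be improved. We show, unconditionally, that it can: time $O(|\Sigma|^2\, 2^{(11/12+\eps)n^2})$ suffices for every $\eps>0$, where $\Sigma$ is the alphabet. The constant $11/12$ cannot be pushed below $1/4$ unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search. For deterministic, fully observed automata, we show that the known $O^*(n^n)$ bound cannot be improved to $O^*(n^{(1-\eps)n})$ unless the same happens for branching programs of nearly linear length. This lower bound also applies to Kozen's membership problem for transformation monoids. No result assumes the Exponential Time Hypothesis.
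\end{abstract}

\section{Introduction}
  A system that handles confidential information should not reveal it to somebody who merely watches it run. \emph{Opacity}~\cite{BKMR,JLF} formalizes this requirement: every observation that can be explained by a secret behaviour must also have a non-secret explanation. In \emph{initial-and-final-state opacity} (IFO), introduced by Wu and Lafortune~\cite{WL}, the secret is a relation between the state where a computation starts and the state where it ends.

  This makes IFO expensive. For current-state opacity, a verifier tracks a set of states, and an $n$-state automaton has $2^n$ of them. For IFO, it tracks a binary relation on states, as in the trellis of Saboori and Hadjicostis~\cite{SH}, and there are $2^{n^2}$ relations. Balun, Masopust, and Osi\v{c}ka~\cite{BMO} excluded time $O^*(2^{n/(2+\eps)})$ under the Strong Exponential Time Hypothesis (SETH) and posed the problem of improving the upper bound or showing that it cannot be improved. Masopust and Osi\v{c}ka~\cite{MO} proved that the trellis-based and observer-based algorithms are super-exponential in the worst case, and that they take time $O^*(n^n)$ on deterministic, fully observed automata. They left open whether some other algorithm is single-exponential.

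  Since then, refutations of the Exponential Time Hypothesis (ETH)~\cite{IP}, and hence of SETH, have been announced~\cite{Claude,OpenAI}. Lower bounds for opacity therefore need other assumptions. We use hypotheses on branching programs, stated in Section~\ref{sec:prelim}, and $\mathrm{FPT}\neq\mathrm{W}[1]$.

  Our first result answers the question of Balun et al.\ unconditionally: IFO can be verified in time $O^*(2^{(11/12+\eps)n^2})$ (Theorem~\ref{thm:upper}). The algorithm closes a violating observation into a cycle and starts reading it in the middle. It rests on a cycle lemma for Boolean matrices: every sequence of matrices has a rotation whose prefix products all lie in a small explicit family.

  Our second result limits further progress. Under the branching-program version of SETH, there is no $O^*(2^{(1/4-\eps)n^2})$-time algorithm, and in particular no single-exponential one (Theorem~\ref{thm:nfa}). We do not determine the optimal constant between $1/4$ and $11/12$.

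  Our third result determines the constant for deterministic, fully observed automata. If the same hypothesis holds for programs of nearly linear length, there is no $O^*(n^{(1-\eps)n})$-time algorithm (Theorem~\ref{thm:dfa}). The proof applies equally to a classical problem of Kozen~\cite{Kozen}: is a given map on $n$ points a composition of given maps? Under that hypothesis, listing the generated monoid is thus essentially optimal (Corollary~\ref{cor:kozen}). A weaker lower bound for both problems needs only $\mathrm{FPT}\neq\mathrm{W}[1]$ (Corollary~\ref{cor:w1}). Table~\ref{tab} collects the results.

  Lower bounds of the form $n^{(1-\eps)n}$ were obtained from SETH for workflow satisfiability~\cite{GW} and for directed disjoint paths parameterized by pathwidth~\cite{BM}. Closer to our setting, W\l odarczyk~\cite{Wlo} encoded colouring in products of permutations, with a polynomial loss in the parameter. Our reduction stores almost $n\log n$ bits on $n$ points. It uses Behrend's spheres~\cite{Behrend}, in the manner of the Ruzsa--Szemer\'edi graphs~\cite{RS} and of the consistency checks that Abboud et al.~\cite{ABHS} designed for Subset Sum.

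  \begin{table}\centering
    \begin{tabular}{@{}llll@{}}
      \toprule
      Problem & Excluded time & Assumption & Upper bound\\
      \midrule
      IFO, nondeterministic
        & $O^*(2^{(1/4-\eps)n^2})$ & Hypothesis~\ref{h:bp}
        & $O^*(2^{(11/12+\eps)n^2})$\\[4pt]
      IFO, deterministic and fully observed;
        & $O^*(n^{(1-\eps)n})$ & Hypothesis~\ref{h:short}
        & $O^*(n^n)$ (known)\\
      membership in transformation monoids
        & $O^*(n^{n/g(n)})$ & $\mathrm{FPT}\neq\mathrm{W}[1]$ & \\
      \bottomrule
    \end{tabular}
    \medskip
    \caption{Bounds for $n$ states or points. Here $\eps>0$ is arbitrary, and $g$ is any computable, nondecreasing, unbounded function.}
    \label{tab}
  \end{table}

\section{Preliminaries}\label{sec:prelim}
  Logarithms are binary, and $H$ is the binary entropy function. The notation $O^*$ suppresses a factor polynomial in the size of the input, which includes the alphabet.

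  A \emph{nondeterministic finite automaton} (NFA) is a tuple $\A=(Q,\Sigma,\delta,I,F)$ of states, symbols, a transition function $\delta\colon Q\times\Sigma\to2^Q$, initial states, and accepting states. Given a set $\Gamma\subseteq\Sigma$ of observable symbols, the \emph{projection} $P\colon\Sigma^*\to\Gamma^*$ deletes all other symbols. The automaton is \emph{fully observed} if $\Gamma=\Sigma$. As in~\cite{MO}, it is \emph{deterministic} if $|\delta(q,a)|\le1$ for all $q$ and $a$; it may have several initial states.

  We identify binary relations with Boolean matrices and compose them from left to right. We write $\tr M=0$ if the diagonal of $M$ is zero. Note that $\tr(XY)=0$ if and only if $\tr(YX)=0$. A \emph{$k$-grid} consists of a partition of the rows and a partition of the columns, each into at most $k$ classes. It cuts a matrix into \emph{rectangles}. We need the weak regularity lemma.

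  \begin{lemma}[Frieze and Kannan~\cite{FK}]\label{lem:fk}
    For every $\theta>0$, there is $k$ such that every $n\times n$ Boolean matrix $M$ has a $k$-grid with the following property. If $\widetilde M$ is the real matrix obtained by replacing each entry by the average over its rectangle, then
    $\bigl|\sum_{i\in J,\,j\in J'}(M_{ij}-\widetilde M_{ij})\bigr|\le\theta n^2$
    for all sets $J$ of rows and $J'$ of columns.
  \end{lemma}

  A (nondeterministic) \emph{branching program} over $N$ Boolean variables is a directed acyclic multigraph with a source, a sink, and edges labelled by literals. Its \emph{size} is the number of edges, and its \emph{length} is the largest number of edges on a path. It is \emph{satisfiable} if some assignment makes all literals on some source--sink path true. The following hypothesis goes back to Abboud, Hansen, Vassilevska Williams, and Williams~\cite{AHVW}.

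  \begin{hypo}[Branching programs]\label{h:bp}
    For all $\eps,\gamma>0$, satisfiability of branching programs with $N$ variables and size at most $2^{\gamma\sqrt N}$ is not decidable in time $O(2^{(1-\eps)N})$.
  \end{hypo}

  For deterministic automata, we introduce a stronger version.

  \begin{hypo}[Short branching programs]\label{h:short}
    For all $\eps,\gamma>0$, satisfiability of branching programs with $N$ variables, size at most $2^{\gamma\sqrt N}$, and length at most $N^{1+\gamma}$ is not decidable in time $O(2^{(1-\eps)N})$.
  \end{hypo}

  A CNF formula with $m$ clauses of any width is a branching program of length $m$. Refuting Hypothesis~\ref{h:short} would thus give an exponential speed-up for all CNF formulas with $N^{1+\gamma}$ clauses, for some $\gamma>0$. The algorithms of~\cite{Claude,OpenAI} solve 3-SAT instances of size $m$ in time $2^{O(m/\sqrt{\log m})}$, see~\cite[Fact~1.1]{SS}, which gives no speed-up for $m=N^{1+\gamma}$. To our knowledge, both hypotheses remain open.

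\section{Opacity Definitions}\label{sec:defs}
  \begin{definition}
    Let $\A=(Q,\Sigma,\delta,I,F)$ be an NFA, let $P$ be a projection, and let $IQ_S,IQ_{NS}\subseteq I\times F$ be disjoint sets of secret and non-secret pairs. For $w\in\Gamma^*$, put
    \[
      M_w=\{(q,q')\mid q'\in\delta(q,w')\text{ for some $w'\in\Sigma^*$ with }P(w')=w\}\,.
    \]
    The string $w$ is a \emph{violation} if $M_w\cap IQ_S\ne\emptyset$ and $M_w\cap IQ_{NS}=\emptyset$. The automaton is \emph{initial-and-final-state opaque} (IFO) if there is no violation.
  \end{definition}

  Our reductions need to prescribe the order of symbols, and this costs few states. Let $\Omega$ be a finite set with a distinguished element $\bot$. A \emph{controller} over $\Omega$ is a directed multigraph with distinct start and end nodes. Its edges are labelled by relations on $\Omega$ under which the image of $\bot$ is $\{\bot\}$. A \emph{run} is a walk from the start to the end, and its \emph{value} is the product of its labels.

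  \begin{lemma}\label{lem:control}
    Given a controller with $m$ nodes and a set $B\subseteq(\Omega-\{\bot\})\times\Omega$, one can construct in polynomial time a fully observed NFA with $|\Omega|+2\lceil\log m\rceil$ states, and secret and non-secret pairs, whose violations are exactly the runs with value disjoint from $B$. If all labels are maps, the NFA is deterministic.
  \end{lemma}
  \begin{proof}
    Name the nodes by bit strings of length $\lceil\log m\rceil$, and add to $\Omega$ the \emph{control states} $(j,0)$ and $(j,1)$ for each bit position $j$. The symbols are the edges. An edge from $x$ to $y$ acts on $\Omega$ by its label, and it sends $(j,x_j)$ to $(j,y_j)$ and $(j,1-x_j)$ to $\bot$. All states are initial and accepting. The only secret pair is $(\bot,\bot)$, which belongs to every $M_w$.

    Let $x$ now be the start and $y$ the end. The non-secret pairs are those of $B$ and all $((j,x_j),q)$ with $q\ne(j,y_j)$. If $w$ is a walk from $x$, the images of the states $(j,x_j)$ spell the node reached. Otherwise, the first misplaced edge sends one of them to $\bot$. Hence $M_w$ avoids the added pairs if and only if $w$ is a run.
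  \end{proof}

\section{An Upper Bound for Nondeterministic Automata}
  We first show that the verifier can ignore almost all binary relations.

  \begin{theorem}\label{thm:upper}
    For every $\eps>0$, there is a deterministic algorithm deciding whether an $n$-state NFA over $\Sigma$ is IFO that runs in time $O(|\Sigma|^2\,2^{(11/12+\eps)n^2})$.
  \end{theorem}
  \begin{proof}
    We express the absence of non-secret pairs as the vanishing of a trace. Since the trace is invariant under rotation, we may then choose where to start reading a violation.

    The reason why a good starting point exists is as follows. A matrix needs nearly $n^2$ bits only if zeros and ones are mixed nearly everywhere in it. If this holds for a product $XY$, almost no index $j$ has both a dense column in $X$ and a dense row in $Y$, because the two would create a large all-ones rectangle. If it holds for two overlapping products $XY$ and $YZ$, then $X$ forces many rows of $Y$ to be sparse and $Z$ forces many columns of $Y$ to be sparse. We will choose the overlap so that this leaves too little room for $Y$.

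    Formally, let $E$ be the reflexive and transitive closure of the unobservable transitions. For $a\in\Gamma$, let $A_a$ be the transition relation of $a$ followed by $E$. For a new symbol $\#$, let $A_\#=RE$, where $R=\{(q',q)\mid(q,q')\in IQ_{NS}\}$. Extend the notation $A_w$ to strings by multiplication. For $u,v\in\Gamma^*$, we have $M_{uv}=EA_uA_v$, and therefore
    \begin{equation}\label{eq:trace}
      M_{uv}\cap IQ_{NS}=\emptyset
      \iff \tr(EA_uA_vR)=0
      \iff \tr A_{v\#u}=0\,.
    \end{equation}
    Let $\Gg=\{A_a\mid a\in\Gamma\cup\{\#\}\}$.

    Fix a rational $\eta\in(0,1/36)$ with $3\eta+2H(\eta)<\eps$, and take $k$ from Lemma~\ref{lem:fk} for $\theta=\eta^4$. We assume $n\ge1/\eta$; for smaller $n$, there are only constantly many matrices to search. For the analysis, fix for every matrix $M$ a grid given by the lemma. Call a position $(i,j)$ \emph{mixed in $M$} if $\eta\le\widetilde M_{ij}\le1-\eta$, and let $\mu(M)$ be the fraction of mixed positions.

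    For $0\le x\le1$, let $\Dd_x$ consist of all matrices that can be produced as follows:
    \begin{enumerate}
      \item choose a $k$-grid, and fill each rectangle entirely with $0$, with $1$, or with $*$, using at most $xn^2$ stars in total;
      \item replace each star by an arbitrary bit;
      \item change at most $\eta n^2$ entries.
    \end{enumerate}
    Counting by regular partitions is a standard technique~\cite{EFR}, and it gives the first claim. Omitted proofs are in the appendix.

    \begin{restatable}{claim}{claimList}\label{cl:list}
      The set $\Dd_x$ contains the identity and every matrix $M$ with $\mu(M)\le x$. It can be listed in time $2^{(x+H(\eta))n^2+O(n)}$.
    \end{restatable}

    The second claim makes the observation about overlapping products precise.

    \begin{restatable}{claim}{claimIneq}\label{cl:ineq}
      All $n\times n$ Boolean matrices $X,Y,Z$ satisfy
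      \[
        \mu(Y)\le\bigl(1-\mu(XY)\bigr)+\bigl(1-\mu(YZ)\bigr)
        +\bigl(1-\mu(X)\bigr)\bigl(1-\mu(Z)\bigr)+6\eta\,.
      \]
    \end{restatable}

    With products of sets taken elementwise, we define
    \[
      \Ss=\Dd_{11/12+3\eta}\ \cup\ \Dd_{1/2}\,\Gg\,\Dd_{5/12}\ \cup\ \Gg\,\Dd_{5/12}\,\Dd_{1/2}\,.
    \]
    By Claim~\ref{cl:list}, $\Ss$ can be listed in time $|\Gg|\,2^{(11/12+3\eta+2H(\eta))n^2+O(n)}$. The next claim is an analogue of the cycle lemma of Dvoretzky and Motzkin~\cite{DM} for partial sums.

    \begin{claim}[Cycle lemma]\label{cl:cycle}
      Every nonempty finite sequence of matrices from $\Gg$ has a cyclic rotation all of whose prefix products belong to $\Ss$.
    \end{claim}
    \begin{claimproof}
      Repeat the sequence periodically as $C_0,C_1,\ldots$, and write $C[s,t)=C_s\cdots C_{t-1}$. Call the interval $[s,t)$ \emph{bad} if $C[s,t)\notin\Ss$. If the claim fails, a bad interval starts at every $s$.

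      Let $[t_0,t_2)$ be a shortest bad interval. Its product is not in $\Dd_{5/12}$, whereas the empty product is. Hence there is $t_1$ with $t_0\le t_1<t_2$ such that $C[t_1,t_2)\notin\Dd_{5/12}$ and $C[t_1+1,t_2)\in\Dd_{5/12}$. Let $[t_1,t_3)$ be a bad interval. It is at least as long as $[t_0,t_2)$, and so $t_3\ge t_2$. Put
      \[
        X=C[t_0,t_1),\qquad Y=C[t_1,t_2),\qquad Z=C[t_2,t_3)\,.
      \]
      Since $Y\in\Gg\,\Dd_{5/12}$ and $XY,YZ\notin\Ss$, neither $X$ nor $Z$ is in $\Dd_{1/2}$. By Claim~\ref{cl:list},
      \[
        \mu(X),\mu(Z)>\tfrac12,\qquad \mu(Y)>\tfrac5{12},\qquad
        \mu(XY),\mu(YZ)>\tfrac{11}{12}+3\eta\,.
      \]
      Claim~\ref{cl:ineq} now gives $\mu(Y)<\frac1{12}+\frac1{12}+\frac14=\frac5{12}$, a contradiction.
    \end{claimproof}

    We can now describe the algorithm. The language $L=\{w\in\Gamma^*\mid M_w\cap IQ_S\ne\emptyset\}$ has an NFA with $n^2$ states, which remembers the initial state. Hence $K=\{v\#u\mid uv\in L\}$ has an NFA with $2n^4$ states, which guesses and remembers the state between $u$ and $v$. Form a graph on the pairs $(M,q)$, where $M\in\Ss$ and $q$ is a state of this NFA. It has an edge from $(M,q)$ to $(MA_a,q')$ whenever $(q,a,q')$ is a transition and $MA_a\in\Ss$. The algorithm searches this graph from the pairs with $M$ the identity and $q$ initial. It reports that $\A$ is not IFO if and only if it reaches a pair with $\tr M=0$ and $q$ accepting.

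    If the search reaches such a pair along $v\#u$, then $uv$ is a violation by~\eqref{eq:trace}. Conversely, let $w$ be a violation. Claim~\ref{cl:cycle}, applied to $w\#$, gives a factorization $w=uv$ such that the matrices of all prefixes of $v\#u$ belong to $\Ss$. Since $v\#u\in K$ and $\tr A_{v\#u}=0$, the search succeeds. With $\Ss$ stored in a trie, the search takes time $|\Ss|\,|\Sigma|\,n^{O(1)}$, and the bound follows from the choice of $\eta$.
  \end{proof}

\section{A Lower Bound for Nondeterministic Automata}
  We next show that, conditionally, the exponent must remain quadratic. The construction keeps its data in a submatrix of order about $n/2$. The constant $1/4$ also appears in Kim and Roush's lower bound on the size of semigroups of relations~\cite{KR}, which Masopust and Osi\v{c}ka~\cite{MO} applied to particular algorithms.

  \begin{theorem}\label{thm:nfa}
    Under Hypothesis~\ref{h:bp}, IFO of fully observed $n$-state NFAs is not decidable in time $O^*(2^{(1/4-\eps)n^2})$ for any $\eps>0$.
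  \end{theorem}
  \begin{proof}
    Assume $\eps<1/4$, and let $\BP$ be a branching program with $N$ variables and size at most $2^{\eps\sqrt N}$. The automaton first writes an assignment into its relation. It then reuses the states that did the writing to record false assertions about the assignment.

    Formally, fix an even $b$ such that $\ell=\lfloor\log\binom b{b/2}\rfloor\ge(1-\eps)b$. Let $r$ be the least positive multiple of $b$ with $r^2\ell/b\ge N$, and let $\Omega=\{u_1,\ldots,u_r,d_1,\ldots,d_r,\bot\}$. Split the states $d_j$ into groups $D_1,\ldots,D_{r/b}$ of size $b$. After adding dummy variables, split the variables into blocks of size $\ell$, indexed by the pairs $(i,t)$ with $1\le i\le r$ and $1\le t\le r/b$. Encode the values $\alpha\in\{0,1\}^\ell$ by distinct sets $D_t(\alpha)\subseteq D_t$ of size $b/2$. With $\mathrm{Id}$ the identity on $\Omega$, define
    \begin{align*}
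      \mathrm{write}(i,t,\alpha)&=\mathrm{Id}\cup\bigl(\{u_i\}\times D_t(\alpha)\bigr),\\
      \mathrm{read}(i,t,\alpha)&=\mathrm{Id}\cup\bigl((D_t-D_t(\alpha))\times\{u_i\}\bigr),\\
      \mathrm{erase}&=\mathrm{Id}-B,\qquad\text{where } B=\{(u_i,u_i)\mid1\le i\le r\}\,.
    \end{align*}
    The controller performs one write for each block $(i,t)$, with an arbitrary value $\alpha_{it}$, and then one erase. Afterwards it follows a source--sink path of $\BP$. To traverse an edge whose literal lies in block $(i,t)$, it performs $\mathrm{read}(i,t,\alpha)$ for any $\alpha$ that makes the literal true.

    After the erase, the image of $u_i$ is $\bigcup_tD_t(\alpha_{it})$. The reads keep these states and add only states of the form $u_{i'}$. They add $u_i$ itself exactly when some $\mathrm{read}(i,t,\alpha)$ has $D_t(\alpha_{it})\not\subseteq D_t(\alpha)$, that is, $\alpha\ne\alpha_{it}$. Hence the value of a run avoids $B$ if and only if all reads agree with the written assignment. Such a run exists if and only if $\BP$ is satisfiable.

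    Since $r\ge\sqrt N$, Lemma~\ref{lem:control} gives an NFA of size $2^{o(N)}$ with
    $n\le2r+2\eps\sqrt N+O(\log N)\le2r(1+\eps+o(1))$ states. Moreover, $r^2\le(1+o(1))N/(1-\eps)$. Therefore
    \[
      (\tfrac14-\eps)n^2\le\Bigl(\frac{(1-4\eps)(1+\eps)^2}{1-\eps}+o(1)\Bigr)N\,.
    \]
    The fraction is at most $(1-3\eps)(1+\eps)^2<1-\eps$. An algorithm as in the statement would thus decide satisfiability of $\BP$ in time $O(2^{(1-\eps)N})$.
  \end{proof}

  \begin{example}
    Let $r=b=2$, with $D_1(0)=\{d_1\}$ and $D_1(1)=\{d_2\}$. After the controller writes $x_1=1$ and $x_2=0$ and erases, $u_1$ reaches only $d_2$, and $u_2$ reaches only $d_1$. The true assertion $x_1=1$ uses the transition from $d_1$ to $u_1$ and creates the harmless pair $(u_2,u_1)$. The false assertion $x_1=0$ uses the transition from $d_2$ to $u_1$ and creates the non-secret pair $(u_1,u_1)$.
  \end{example}

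\section{Lower Bounds for Deterministic Automata}
  In a deterministic, fully observed automaton, every $M_w$ is a partial map. Searching all partial maps takes time $O^*((n+1)^n)=O^*(n^n)$~\cite{MO}. Conditionally, this search admits no speed-up like that of Theorem~\ref{thm:upper}.

  \begin{theorem}\label{thm:dfa}
    Under Hypothesis~\ref{h:short}, IFO of deterministic, fully observed $n$-state automata is not decidable in time $O^*(n^{(1-\eps)n})$ for any $\eps>0$.
  \end{theorem}
  \begin{proof}
    Think of a token placed on each initial state. Every token has to carry almost $\log n$ bits, and these bits have to be read many times. However, a token cannot be copied, and its identity is checked only once, at the end. We therefore store the bits in the \emph{velocity} of the token. Each read asserts a velocity and moves the token accordingly. All velocities have the same Euclidean length, so the token gets far enough only if all assertions agree. To waste few states, the tokens share one space, and we use hashing to prevent congestion.

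    Formally, assume $\eps<1$, and fix an integer $d\ge6$ such that
    \[
      (1-\eps)\rho<1-\eps/2,\qquad\text{where }\rho=\Bigl(1+\frac1d\Bigr)\frac{d+3}{d-5}\,.
    \]
    Put $\gamma=1/(4d^2)$. Let $\BP$ be a branching program with $N$ variables, size at most $2^{\gamma\sqrt N}$, and length at most $N^{1+\gamma}$, where $N$ is large. Choose a prime $p$ with $N^{1/(d+3)}\le p\le2N^{1/(d+3)}$, and set
    \[
      \lambda=\lceil N^{2\gamma}\rceil,\qquad
      b=\lfloor(p-1)/\lambda\rfloor,\qquad
      \ell=\lfloor(d-5)\log p\rfloor,\qquad
      T=\lceil N/\ell\rceil\,.
    \]
    Split the variables, padded with dummy ones, into $T$ blocks of size $\ell$. Identify the blocks with distinct vectors of $\Fp^{d+3}$.

    \medskip\noindent\emph{Velocities.}
    The squared lengths of the vectors in $\{1,\ldots,b\}^d$ take at most $db^2$ values. Hence some set $V$ of at least $b^{d-2}/d$ of these vectors lies on a sphere centred at the origin. As $\lambda^{d-2}=O(N^{1/(2d)})=o(p)$, we have $|V|\ge p^{d-3}\ge p^22^\ell$. Fix $p^2$ injections $v_{c,\tau}\colon\{0,1\}^\ell\to V$, for $c,\tau\in\Fp$, with pairwise disjoint ranges.

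    \medskip\noindent\emph{Positions.}
    The elements of $G=\Fp\times\Fp\times\Fp^d$ are called \emph{sites}. Each site has
    \[
      s=\bigl\lceil(T+\lceil T/d\rceil)/|G|\bigr\rceil
    \]
    \emph{positions}, and $\Omega$ consists of all positions and $\bot$. Since $|G|=O(N^{1-1/(d+3)})=o(T)$, we have $|\Omega|=(1+1/d+o(1))T$. For distinct positions $y$ and $z$, the \emph{move} from $y$ to $z$ is the map that sends $y$ to $z$, sends $z$ to $\bot$, and fixes everything else. A \emph{swap} is a transposition of two positions of the same site.

    \medskip\noindent\emph{Guesses.}
    A \emph{guess} consists of an invertible affine map $\Lambda\colon\Fp^{d+3}\to\Fp^{d+3}$, a set of at most $2N^{1-\gamma}$ \emph{frozen} blocks, and a value for each frozen block. There are $2^{O(N^{1-\gamma}\log N)}$ guesses, and we build one controller for each. The blocks that are not frozen are \emph{active}; let $T'$ be their number.

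    Write $\Lambda(i)=(h_i,\tau_i)\in G\times\Fp$. Let $c_i$ be the first coordinate of $h_i$, and abbreviate $v_{c_i,\tau_i}$ to $v_i$. We discard the guess if more than $s$ active blocks have the same site $h_i$. Otherwise, we give the active blocks $i$ distinct \emph{start positions} $y_i$ at the sites $h_i$, and distinct \emph{target positions} $z_i$ at the sites $h_i+(\lambda,1,0)$.

    \medskip\noindent\emph{The controller.}
    Let $i$ be an active block, and let $\alpha\in\{0,1\}^\ell$.
    \begin{itemize}
      \item A \emph{read of $i$ with value $\alpha$} is a move from a position at $h_i+(j-1)\cdot(1,0,v_i(\alpha))$ to a position at $h_i+j\cdot(1,0,v_i(\alpha))$, for any $1\le j\le\lambda$.
      \item A \emph{return of $i$ with value $\alpha$} is a move from a position at $h_i+\lambda\cdot(1,0,v_i(\alpha))$ to a position at $h_i+(\lambda,1,0)$.
    \end{itemize}
    The controller works in five stages.
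    \begin{enumerate}
      \item It applies the map that fixes the start positions and sends everything else to $\bot$.
      \item It follows a source--sink path of $\BP$. For a literal in an active block, it performs a read of that block with a value that makes the literal true. An edge whose literal is in a frozen block is available only if the guessed value makes the literal true, and it acts as the identity.
      \item It performs arbitrary further reads, so that stages 2 and 3 have exactly $\lambda T'$ reads in total.
      \item It performs one return of each active block, in a fixed order and with arbitrary values.
      \item It performs any number of swaps.
    \end{enumerate}
    A node of the controller records the stage, a node of $\BP$, and a counter bounded by $\lambda T$. The controller thus has size $2^{O(\sqrt N)}$. A run is \emph{successful} if its value maps $y_i$ to $z_i$ for every active block $i$. The following two claims show that the construction is correct.

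    \begin{restatable}{claim}{claimSound}\label{cl:sound}
      In a successful run, all reads of the same block have the same value. Consequently, if some guess has a successful run, then $\BP$ is satisfiable.
    \end{restatable}

    \begin{restatable}{claim}{claimComplete}\label{cl:complete}
      If $\BP$ is satisfiable, then some guess is not discarded and has a successful run.
    \end{restatable}

    Apply Lemma~\ref{lem:control} with $B=\{(y_i,z)\mid i\text{ active},\ z\in\Omega-\{z_i\}\}$. For each guess, we obtain a deterministic, fully observed automaton that is not IFO if and only if there is a successful run. It has $n=|\Omega|+O(\sqrt N)=(1+1/d+o(1))T$ states. Since $\ell=(\frac{d-5}{d+3}+o(1))\log N$, we get $n\log n\le(\rho+o(1))N$. Running an $O^*(n^{(1-\eps)n})$-time algorithm on all guesses would decide satisfiability of $\BP$ in time $2^{(1-\eps)\rho N+o(N)}=O(2^{(1-\eps/2)N})$, contrary to Hypothesis~\ref{h:short}.
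  \end{proof}

  The \emph{membership problem for transformation monoids} asks, given maps $f,f_1,\ldots,f_m$ of an $n$-element set into itself, whether $f$ is a composition of maps from $\{f_1,\ldots,f_m\}$. It is \textsc{PSpace}-complete~\cite{Kozen}, and listing the generated monoid solves it in time $O^*(n^n)$.

  \begin{corollary}\label{cor:kozen}
    Under Hypothesis~\ref{h:short}, membership in transformation monoids on $n$ points is not decidable in time $O^*(n^{(1-\eps)n})$ for any $\eps>0$.
  \end{corollary}
  \begin{proof}
    The symbols of the automata of Theorem~\ref{thm:dfa} act as total maps; take these as generators. Let $f$ send each $y_i$ to $z_i$, the control states spelling the start node to those spelling the end node, and all other states to $\bot$. A string acting as $f$ is a successful run, by the proof of Lemma~\ref{lem:control}. Conversely, a successful run acts as $f$, because its first symbol sends all the other states to $\bot$.
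  \end{proof}

  If we give up the constant in the exponent, a standard assumption suffices. We reduce from \textsc{Clique} in the manner that Molter~\cite{Molter} uses for other problems.

  \begin{corollary}\label{cor:w1}
    Let $g\ge1$ be computable, nondecreasing, and unbounded. If $\mathrm{FPT}\neq\mathrm{W}[1]$, then neither the problem of Theorem~\ref{thm:dfa} nor that of Corollary~\ref{cor:kozen} is decidable in time $O^*(n^{n/g(n)})$.
  \end{corollary}
  \begin{proof}
    We decide whether a graph, padded to $2^m$ vertices, has a $k$-clique. If $m$ is below a computable function of $k$, we use brute force. We may therefore assume that $m$ is large compared with $k$.

    Use the construction of Theorem~\ref{thm:dfa} with $d=6$ and with $N=km$ variables spelling the names of $k$ vertices. Replace stage~2 by $\binom k2$ steps, one for each pair of names. A step reads once every active block that meets one of the two names. The values read, together with the frozen values, must spell two adjacent vertices. Each way of performing a step is a \emph{single} edge of the controller, labelled by the composition of its reads. Every block is read at most $\binom k2\le\lambda$ times in this stage. The proofs of Claims~\ref{cl:sound} and~\ref{cl:complete} thus show that some guess has a successful run if and only if there is a $k$-clique.

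    A step has $O(m/\ell)$ reads, each chosen in $N^{O(1)}=2^{O(\ell)}$ ways. Hence the controller has $N^{O(1)}$ nodes and $2^{O(m)}$ edges, with constants independent of $k$. We have $n\log n=O(km)$ and $n\ge|G|\ge N^{8/9}$. For large $m$, there are at most $2^m$ guesses, and $g(n)\ge k$. The total time would then be $2^{O(m)}$, which puts \textsc{Clique} in FPT.
  \end{proof}

\section{Discussion and Conclusions}
  The bound $O^*(2^{n^2})$ for verifying IFO is not optimal. Under Hypothesis~\ref{h:bp}, the optimal coefficient of $n^2$ lies between $1/4$ and $11/12$, and its value remains open. Our algorithm is quadratic in the size of the alphabet, and its constants, which come from the regularity lemma, are too large for practical use. We also do not know whether, over a small alphabet, the unrestricted trellis is ever much larger than the family $\Ss$.

  For deterministic, fully observed automata, and for membership in transformation monoids, the exponent $n\log n$ is asymptotically optimal under Hypothesis~\ref{h:short}. We need this stronger hypothesis because a token must not wrap around its space, which limits the number of reads. Whether Hypothesis~\ref{h:bp} suffices is open.

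  Finally, our lower bounds use growing alphabets. In Theorems~\ref{thm:nfa} and~\ref{thm:dfa}, a program of polynomial size yields polynomially many symbols. The best exponents over a fixed alphabet remain to be determined.

\appendix
\section{Proofs of Claims}

  \claimList*
  \begin{claimproof}
    The identity differs from the zero matrix in $n\le\eta n^2$ entries. If $\mu(M)\le x$, take the grid fixed for $M$. Fill a rectangle with $0$ if its average is below $\eta$, with $1$ if its average is above $1-\eta$, and with stars otherwise. This uses at most $xn^2$ stars, and at most $\eta n^2$ of the other entries differ from $M$.

    The three steps in the definition of $\Dd_x$ have at most $k^{2n}3^{k^2}$, $2^{xn^2}$, and $2^{H(\eta)n^2}$ outcomes, respectively. We enumerate all of them.
  \end{claimproof}

  \claimIneq*
  \begin{claimproof}
    Let $W$ be the Boolean product $XY$. Over the reals, we have
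    \[
      \sum_{i,j,l}X_{ij}Y_{jl}(1-W_{il})=0\,.
    \]
    Replace $X$, $Y$, and $W$ by $\widetilde X$, $\widetilde Y$, and $\widetilde W$, one at a time. When replacing a matrix $M$, fix the index on which it does not depend. The change is then a bilinear form with matrix $\pm(M-\widetilde M)$, evaluated at two vectors of $[0,1]^n$. Such a form attains its extrema at vectors of $\{0,1\}^n$, so by Lemma~\ref{lem:fk} its absolute value is at most $\eta^4n^2$. Summing over the fixed index and over the three replacements gives
    \[
      \sum_{i,j,l}\widetilde X_{ij}\widetilde Y_{jl}(1-\widetilde W_{il})\le3\eta^4n^3\,.
    \]
    All terms are nonnegative. A term is at least $\eta^3$ if $(i,j)$ is mixed in $X$, $(j,l)$ is mixed in $Y$, and $(i,l)$ is mixed in $W$. Hence at most $3\eta n^3$ triples have all three properties.

    Now choose indices $i,j,l,m$ independently and uniformly at random. Let $E_X$, $E_Y$, and $E_Z$ be the events that $(i,j)$ is mixed in $X$, that $(j,l)$ is mixed in $Y$, and that $(l,m)$ is mixed in $Z$. The bound above, and the same bound for $YZ$, give
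    \[
      \Pr[E_X\cap E_Y]\le1-\mu(XY)+3\eta,\qquad
      \Pr[E_Y\cap E_Z]\le1-\mu(YZ)+3\eta\,.
    \]
    The events $E_X$ and $E_Z$ are independent, so the probability that neither occurs is $(1-\mu(X))(1-\mu(Z))$. These three cases cover $E_Y$, whose probability is $\mu(Y)$.
  \end{claimproof}

  \claimSound*
  \begin{claimproof}
    Place a token on each start position, and follow the $T'$ tokens along the run. No token reaches $\bot$. Hence no two tokens ever share a position, and each move carries at most one token. Over the whole run, the site of every token changes by $(\lambda,1,0)$. A read changes the site of the token it carries by $(1,0,v)$, and a return changes it by $(0,1,-\lambda v)$, for some $v\in V$. Swaps do not change sites.

    By the second coordinate, every token is carried by at least one return. By the first coordinate and $\lambda<p$, it is carried by at least $\lambda$ reads. The run has $T'$ returns and $\lambda T'$ reads. Thus every token is carried by exactly one return and exactly $\lambda$ reads, and every move carries a token.

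    Call the token carried by the return of block $i$ \emph{token $i$}, and let $\alpha_i$ be the value of that return. This token ends at the site $h_i+(\lambda,1,0)$, so it started at the site $h_i$. If $w_1,\ldots,w_\lambda\in V$ are the velocities of the reads that carry it, then
    \[
      w_1+\cdots+w_\lambda\equiv\lambda\,v_i(\alpha_i)\pmod p\,.
    \]
    All coordinates on both sides lie between $1$ and $\lambda b<p$, so equality holds over the integers. The vectors of $V$ have the same length, so the triangle inequality is tight, and $w_1=\cdots=w_\lambda=v_i(\alpha_i)$.

    Consider now a read of a block $i$ with value $\alpha$ and parameter $j$. Say that it is the $j'$th read that carries token $i'$. Then $v_i(\alpha)=v_{i'}(\alpha_{i'})$; call this vector $v$. The ranges of the injections are disjoint, so $c_i=c_{i'}$ and $\tau_i=\tau_{i'}$. Since reads precede returns, the site where the read begins is
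    \[
      h_i+(j-1)\cdot(1,0,v)=h_{i'}+(j'-1)\cdot(1,0,v)\,.
    \]
    The first coordinate gives $j=j'$, and then $h_i=h_{i'}$. Hence $\Lambda(i)=\Lambda(i')$, which implies $i=i'$ and $\alpha=\alpha_i$.

    The values $\alpha_i$ and the guessed values of the frozen blocks therefore form an assignment that satisfies every literal on the path followed in stage~2.
  \end{claimproof}

  \claimComplete*
  \begin{claimproof}
    Fix an assignment, with value $\alpha_i$ on block $i$, and a source--sink path that it satisfies. Call a block \emph{heavy} if the path tests it more than $\lambda$ times, and \emph{light} otherwise. There are at most $N^{1+\gamma}/\lambda\le N^{1-\gamma}$ heavy blocks.

    We define a \emph{schedule} for the light blocks. It lists their reads along the path, then further reads that bring each light block to exactly $\lambda$ reads, and then one return of each, in the fixed order. The schedule has at most $(\lambda+1)T$ entries and does not depend on $\Lambda$. Cut it into at most $d(\lambda+1)$ consecutive \emph{epochs} of at most $\lceil T/d\rceil$ entries each. After $j$ entries for block $i$, we want its token to be at the site
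    \[
      \sigma_i(j)=h_i+j\cdot(1,0,v_i(\alpha_i))\quad(0\le j\le\lambda),
      \qquad \sigma_i(\lambda+1)=h_i+(\lambda,1,0)\,.
    \]

    Choose $\Lambda$ uniformly among all affine maps. The vectors $\Lambda(i)$ are uniform and pairwise independent, and $\sigma_i$ depends only on $\Lambda(i)$. Each $\sigma_i(j)$ is uniform in $G$. Indeed, its first two coordinates are uniform. Conditioning on them and on $\tau_i$ fixes $v_i(\alpha_i)$ and leaves the last $d$ coordinates uniform.

    For an epoch and a site, let $\xi$ be the number of light blocks whose token is at that site at some time in the epoch, including its beginning and end. A token that moves $t$ times in the epoch visits the site with probability at most $(t+1)/|G|$. Hence $\mathbb E\xi\le(T+\lceil T/d\rceil)/|G|\le s$. As $\xi$ is a sum of pairwise independent indicators, its variance is at most $s$, and so
    \[
      \mathbb E\max(\xi-s,0)\le\mathbb E|\xi-\mathbb E\xi|\le\sqrt s\,.
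    \]
    Let the \emph{excess} be the sum of $\max(\xi-s,0)$ over all epochs and sites. Since $|G|s=O(N)$, its expectation is at most
    \[
      d(\lambda+1)\,|G|\sqrt s
      =O\bigl(\lambda\sqrt{|G|N}\bigr)
      =O\bigl(N^{1+2\gamma-1/(2d+6)}\bigr)
      =o(N^{1-\gamma})\,,
    \]
    where we used $3\gamma<1/(2d+6)$. The map $\Lambda$ is singular with probability at most $1/(p-1)$. By Markov's inequality, some invertible $\Lambda$ has excess at most $N^{1-\gamma}$.

    Fix this $\Lambda$. Freeze the heavy blocks and, for each epoch and site with $\xi>s$, freeze $\xi-s$ of the blocks counted by $\xi$. Give these at most $2N^{1-\gamma}$ blocks their values $\alpha_i$, and delete them from the schedule. The other tokens keep their trajectories, and no site ever holds more than $s$ of them. In particular, the guess is not discarded, and whenever a token is to enter a site, that site has a free position. The remaining schedule can thus be carried out by reads and returns with the values $\alpha_i$, without sending any token to $\bot$. Every token then stands at the site of its target position, and swaps complete a successful run.
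  \end{claimproof}

\end{document}
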